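# Chore-Cutting with Different Obligations: $n+O(\sqrt n)$ Cuts Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chore, modelled as an interval, is to be shared by $n$ agents with additive nonatomic costs, so that nobody bears more than a prescribed fraction of his or her total cost. For a desirable cake, prescribed fractions are known to force $2n-2$ cuts in the worst case. This paper shows that for a chore $n+O(\sqrt n)$ cuts suffice, whatever the fractions, and that all but $O(\sqrt n)$ agents can be given at most one interval. For every $n\ge3$, some instance needs at least $n+1$ cuts.

## 1. Introduction

In *chore division*, a continuous burden is shared by agents who disagree about which of its parts are the worst. The problem was popularized by Gardner [4] and is usually viewed as the mirror image of cake-cutting [10]. The number of *cuts* matters for chores as much as for cakes. If the chore is a period of guard duty, every cut is a change of guard.

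With equal obligations, the mirror is faithful. Each agent marks a prefix costing her $1/n$ of the total, the agent with the rightmost mark takes her prefix, and the others continue. This is the procedure of Dubins and Spanier [2] with the inequalities reversed, and it makes $n-1$ cuts.

Obligations are often unequal. For example, villages that share a road may have to maintain it in proportion to their populations. In general, agent $i$ has an *obligation* $t_i$, and the obligations add up to $1$. A division is *$t$-proportional* if each agent $i$ bears at most a fraction $t_i$ of her total cost.

For a cake with different entitlements, Segal-Halevi [9] showed that the number of cuts may double, from $n-1$ to $2n-2$. His example has one large claimant and $n-1$ small ones. Each small claimant values only her own short stretch, so she breaks up the share of the large one. This example has no obvious mirror image, since an agent who dislikes only a short stretch can be placed almost anywhere. This suggests the following question.

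> *Do different obligations double the number of cuts for a chore, as different entitlements do for a cake?*

Small cases suggest that they do. With two agents the two problems are equivalent, by exchanging the pieces, so two cuts may be needed. With three agents a chore may need four cuts, as shown below. Nevertheless, the answer is no.

I know of no earlier study of this question. For cakes, Segal-Halevi [9] proved that $O(n\log n)$ cuts suffice and conjectured that $2n-2$ do. His recursion uses only the exact splits of Stromquist and Woodall [11], so it applies to chores too. Crew, Narayanan and Spirkl [1] improved the bound for cakes to $3n-4$. Kawase, Roy and Sanpui [8] showed that $2n-2$ is the exact answer for equal entitlements when the pieces must also have equal lengths. Work on divisible chores has addressed other matters, such as query complexity [3] and the price of fairness with connected pieces [7].

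No argument that also works for cakes can give a bound below $2n-2$. This paper proves two bounds for chores.

- **Lower bound:** for every $n\ge3$, some instance needs at least $n+1$ cuts (Section 3).
- **Upper bound:** $n-1+\min\{n-1,\ c\sqrt n\}$ cuts always suffice, where $c$ is an absolute constant (Section 4).

The worst case is therefore exactly $2$ cuts for two agents, exactly $4$ for three agents, and $(1+o(1))n$ in general. The upper bound is an existence result, and the constant $c$ is large and has not been optimized.

## 2. Definitions

The chore $C$ is a compact interval. Each of the $n$ agents has a finite nonatomic cost measure $V_i$ on $C$ and an obligation $t_i>0$, with $\sum_i t_i=1$. An agent with $V_i(C)=0$ can take everything, so assume that $V_i(C)>0$.

An *allocation* is a partition of all of $C$ into pieces $X_1,\dots,X_n$. Each piece is a finite, possibly empty, union of intervals. Single points are ignored. The allocation is *$t$-proportional* if
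$$V_i(X_i)\le t_i\,V_i(C)\qquad\text{for every } i.$$

If $X_i$ consists of $m_i$ maximal intervals, the *excess* of the allocation is $\sum_i\max\{m_i-1,0\}$. An allocation with excess $e$ uses at most $n-1+e$ cuts, and at most $e$ agents receive more than one interval.

Gluing together the two ends of an interval gives a *pie*. The connected subsets of a pie are its *arcs*.

## 3. Lower Bound

In the following instance, one agent is in effect forced to take both ends of the chore. The others need nearly the longest intervals they can afford, and no two such intervals fit side by side.

**Theorem 1.** *For $n=2$ there is an instance in which every $t$-proportional allocation has at least $2$ cuts. For every $n\ge3$ there is one in which every $t$-proportional allocation has at least $n+1$ cuts.*

*Proof.* Let $m=n-1$ and $h=1/(4n^2)$. Let $C=[0,L]$ for an integer $L>3m/h$. The cost measure of agent $n$ is length. Each agent $i\le m$ has $L+2$ disjoint *spots*:
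$$[0,h],\qquad [L-h,L],\qquad [p+\tfrac in,\ p+\tfrac in+h]\quad(p=0,\dots,L-1).$$
Each spot costs her $1$, spread uniformly, and the rest of the chore costs her nothing. Her obligation is $1/(L+3)$, so she cannot take a whole spot. Agent $n$ has the remaining obligation. Hence agents $1,\dots,m$ must together take length at least $mL/(L+3)>m-h$.

Consider a $t$-proportional allocation with at most $n$ cuts. Call a maximal interval *inner* if it contains neither end of $C$. There are at most $m$ inner intervals. An interval of an agent $i\le m$ is shorter than $1+h$, and it is shorter than $h$ unless it is inner. Since $(m-1)(1+h)+2h<m-h$, there are exactly $m$ inner intervals, and they all belong to agents $i\le m$. This settles the case $n=2$.

The same count shows that each inner interval is longer than
$$m-3h-(m-1)(1+h)=1-(n+1)h.$$
Let $[x,y]$ be an inner interval of agent $i$, and let $q$ be the largest point of $\frac in+\mathbb Z$ strictly below $x$. The interval contains no spot of hers, so $y<q+1+h$. Therefore both $x$ and $y$ are at distance less than $(n+2)h$ from $\frac in+\mathbb Z$.

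If $n\ge3$, there are two adjacent inner intervals, and they belong to different agents $i,j\le m$. Their common endpoint shows that $\frac in+\mathbb Z$ and $\frac jn+\mathbb Z$ are at distance less than $2(n+2)h\le1/n$. This is a contradiction. ∎

## 4. Upper Bound

**Theorem 2.** *There is an absolute constant $c$ such that every instance with $n$ agents has a $t$-proportional allocation with excess at most $\min\{n-1,\ c\sqrt n\}$. In particular, $\min\{2n-2,\ n-1+c\sqrt n\}$ cuts suffice.*

The proof has three steps. Lemma 1 shows that agents may leave once they have done enough work in the *average* opinion of those who stay. Lemma 2 places many agents side by side with little waste. Lemma 3 pays for this waste and lets $\Theta(\sqrt n)$ agents leave, at a constant cost in excess.

### Preliminaries

Normalize so that $C=[0,1]$ and $V_i(C)=1$.

It suffices to treat measures that are positive on every nondegenerate interval. Indeed, replace $V_i$ by $(1-\gamma)V_i+\gamma\cdot\text{length}$ and let $\gamma\to0$. The resulting allocations have a bounded number of intervals. Along a subsequence, the order of their owners is fixed and the cut points converge. By nonatomicity the limit is $t$-proportional, and its excess is no larger.

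From now on all measures are positive in this sense. Let $e(n)$ be the worst-case minimum excess over such instances with at most $n$ agents. When speaking of arcs, regard $C$ as a pie.

The following *sliding fact* is used three times. Its pigeonhole form is the two-agent argument in [1]. Let $\mu,\nu$ be finite nonatomic measures on a pie $J$, with $\mu$ positive on nondegenerate arcs. Take an arc $I$ with $\mu(I)=s$ whose starting point is drawn from $\mu/\mu(J)$. Every point lies in $I$ with probability $s/\mu(J)$, so
$$\mathbb E\,\nu(I)=s\,\nu(J)/\mu(J).$$

### The average opinion

A *partial allocation* $(Y,a)$ consists of a part $Y\subseteq C$, divided among the agents, and a vector $a$ of *charges*. The charge $a_j$ is at most $t_j$, and at least the cost to agent $j$ of her piece of $Y$. She is *fully charged* if $a_j=t_j$. Write $|a|=\sum_ja_j$, and define the *surplus*
$$S(Y,a)=\sum_j(t_j-a_j)\big(V_j(Y)-|a|\big).$$
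Let $\lambda=\sum_jt_jV_j$. Expanding the definition gives two other forms:
$$S(Y,a)=\lambda(Y)-|a|-\sum_ja_j\big(V_j(Y)-|a|\big),\tag{1}$$
$$S(Y,a)=(1-|a|)^2-\sum_j(t_j-a_j)\,V_j(C\setminus Y).\tag{2}$$
By (1), if a single agent $j$ takes an arc $I$ and is charged $V_j(I)$, the surplus is $\lambda(I)-V_j(I)$.

**Lemma 1.** *Suppose that $|a|<1$, that $S(Y,a)\ge0$, and that $Z=C\setminus Y$ has positive length. Then the agents who are not fully charged can be given obligations $t'_j>0$, adding up to $1$, with $t'_jV_j(Z)\le t_j-a_j$.*

*Proof.* Let $w_j=t_j-a_j$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_jw_jV_j(Z)\le\Big(\sum_jw_j\Big)^2\le\Big(\sum_jw_jV_j(Z)\Big)\Big(\sum_j\frac{w_j}{V_j(Z)}\Big).$$
Hence $\sum_jw_j/V_j(Z)\ge1$. Take $t'_j$ proportional to $w_j/V_j(Z)$. ∎

The analogous statement for cakes is false: if everything an agent values has been removed, a favourable average does not help her.

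By Lemma 1, such a partial allocation can be completed by placing the intervals of $Z$ end to end and dividing the result $t'$-proportionally. Each junction adds at most $1$ to the excess. If $Z$ has length zero, there is nothing to complete.

The first bound follows at once. By the sliding fact, there is an arc $I$ with $V_n(I)=t_n$ and $\lambda(I)\ge t_n$. Give it to agent $n$ and charge her fully. The surplus is nonnegative, and $I$ and its complement form at most three intervals in total. So $e(n)\le e(n-1)+1$, and therefore
$$e(n)\le n-1.\tag{3}$$

### Placing agents side by side

The next lemma finds consecutive arcs for *distinct* agents. It does so by always planning with the $k$-th best option, so that an unused agent is always available. The resulting square-root bound is reminiscent of the bound of Graham and Kleitman [6] for increasing paths. Taking a minimum of iterates is a standard device of nonlinear Perron–Frobenius theory; see [5].

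**Lemma 2.** *Let $J$ be a pie of length $\Lambda$, let $k\ge1$ be an integer, and let $B,M>0$. Each agent $j$ in a finite set $Q$ has a budget $t_j>0$, a target length $s_j>0$, and a finite nonatomic measure $V_j$ on $J$ that is positive on nondegenerate arcs. Suppose that:*

1. *$ks_j+B\le\Lambda$ for every $j$;*
2. *$V_j(I)\ge t_j-M$ for every $j$ and every arc $I$ of length at least $s_j-B$;*
3. *$\sum_{j\in Q}\big(t_j-s_jV_j(J)/\Lambda\big)\ge kM$.*

*Then there are a set $G\subseteq Q$ of at most $k$ agents and an arc $Y$ made of consecutive, possibly empty, arcs, one for each $j\in G$ and costing her at most $t_j$, such that at least one of the following holds:*

- *(a) $|G|=k$ and the length of $Y$ is at least $\sum_{j\in G}s_j$;*
- *(b) the length of $Y$ is at least $B+\sum_{j\in G}s_j$.*

*Proof.* By the sliding fact and condition 2, each term in condition 3 is at most $M$. So $|Q|\ge k$.

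Unroll $J$ onto $\mathbb R$, extending the measures periodically. Define $T_j(x)>x$ by $V_j([x,T_j(x)])=t_j$. For a function $F$ on $\mathbb R$, let
$$(\mathcal AF)(x)=\text{the $k$-th largest of the numbers } F(T_j(x))-s_j,\quad j\in Q.$$
Note that $F\le F'$ implies $\mathcal AF\le\mathcal AF'$. Define
$$F_0(x)=x,\qquad F_{r+1}(x)=\max\{x-B,\ (\mathcal AF_r)(x)\}.$$
Each $F_r$ is continuous and strictly increasing, and satisfies $F_r(x+\Lambda)=F_r(x)+\Lambda$.

*Claim: $F_k(x_0)>x_0$ for some $x_0$.*

Suppose instead that $F_k\le F_0$, and let $F=\min\{F_0,\dots,F_{k-1}\}$. Then $x-B\le F(x)\le x$, and
$$\mathcal AF\le\min\{F_1,\dots,F_k\}\le F.$$
For $u\in\mathbb R$, let $x=F^{-1}(u)$ and $I_j(u)=F^{-1}([u,u+s_j])$. The length of $I_j(u)$ is between $s_j-B$ and $s_j+B\le\Lambda$. By condition 2, $t_j-V_j(I_j(u))\le M$.

This difference is positive only if $F(T_j(x))-s_j>F(x)$. Since $\mathcal AF\le F$, that happens for at most $k-1$ agents. Hence
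$$\sum_{j\in Q}\big(t_j-V_j(I_j(u))\big)\le(k-1)M.$$
Average over $u\in[0,\Lambda]$. By the sliding fact for the measure with distribution function $F$, the average of $V_j(I_j(u))$ is $s_jV_j(J)/\Lambda$. This contradicts condition 3 and proves the claim.

Now start at $x_0$ with $G=\emptyset$, and add agents one at a time. When $r$ agents cover $[x_0,x_r]$, maintain the inequality
$$F_{k-r}(x_r)\ge x_0+\sum_{j\in G}s_j.$$
If $r=k$, stop, since this gives (a). If $F_{k-r}(x_r)=x_r-B$, stop, since this gives (b). Otherwise at least $k$ agents satisfy $F_{k-r-1}(T_j(x_r))-s_j\ge F_{k-r}(x_r)$. One of them is not yet in $G$. Add her, and set $x_{r+1}=T_j(x_r)$.

If the final interval is longer than $\Lambda$, truncate it at $x_0+\Lambda$. Then (b) holds by condition 1. ∎

### One round

**Lemma 3.** *There is an absolute constant $\delta>0$ such that, if $k=\lfloor\delta\sqrt n\rfloor\ge1$, then $e(n)\le e(n-k)+9$.*

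*Proof.* An instance with at most $n-k$ agents needs no argument. In any other instance with fewer than $n$ agents, split an agent into identical copies until there are exactly $n$. Call an agent *small* if $t_j\le2/n$ and she is not one of these copies. Write $\kappa=k/n$, so that
$$\kappa\le k\kappa\le\delta^2.$$
There are at most $k$ copies, so at least $n/2-k$ agents are small. Only small agents take work in this round. The copies can therefore be merged again before the remainder is divided.

All constants in $O(\cdot)$ below are absolute and independent of $\delta$. The constant $\delta$ is taken small enough relative to them. The aim is a partial allocation with nonnegative surplus and at least $k$ fully charged agents.

**Step 1: a nearly best chain.** A *chain* is a partial allocation $(Y,a)$ of the following form:

- $Y$ is an arc, cut into at most $k$ consecutive, possibly empty, arcs that go to distinct small agents;
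- all but at most two of these agents are fully charged, and nobody else is charged.

In a chain, $|a|\le2\kappa$. Let $\tau\ge0$ be the supremum of the surpluses of all chains. Chains with one agent show that, for a small agent $j$ and an arc $I$,
$$V_j(I)\le t_j\quad\Longrightarrow\quad(\lambda-V_j)(I)\le\tau.\tag{4}$$
The conclusion also holds whenever $\lambda(I)\le t_j$, since it is then trivial if $V_j(I)>t_j$. Cutting an arbitrary arc $A$ into $\lceil\lambda(A)/t_j\rceil$ such arcs gives
$$t_j(\lambda-V_j)(A)\le\tau\,(\lambda(A)+t_j).\tag{5}$$

If $\tau=0$, then (5), applied to an arc and to its complement, shows that every small agent has measure $\lambda$. Give $k$ small agents consecutive arcs of measure $t_j$ and charge them fully. The surplus is $0$ by (1), and the aim is reached.

So assume $\tau>0$, and fix a chain $(Y_1,a)$ with surplus $S_1\ge\tau/2$.

Suppose that $k$ small agents outside this chain have $t_j\le\tau/(4k)$. Charge them fully and give them nothing. By (2) the surplus falls by at most twice their total obligation, hence by at most $\tau/2$. Again the aim is reached.

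Otherwise, let $P$ be the set of small agents outside the chain with $t_j>\tau/(4k)$. Then $|P|\ge n/2-3k\ge n/4$. Since $P$ is nonempty and its members are small,
$$\tau<8\kappa.$$

**Step 2: the new average opinion.** Define the probability measure
$$\rho=\frac{1}{1-|a|}\sum_j(t_j-a_j)V_j.$$
By the definition of the surplus,
$$\rho(Y_1)=|a|+\frac{S_1}{1-|a|}\le18\kappa.\tag{6}$$
Also $(1-|a|)(\rho-\lambda)=\sum_ja_j(\lambda-V_j)$. By (5), every arc $A$ satisfies $(\rho-\lambda)(A)\le2k\tau(\lambda(A)+2/n)$. The left side is positive only if $\lambda(A)<\rho(A)$, so
$$(\rho-\lambda)(A)\le O(\delta^2\tau)\qquad\text{for every arc $A$ with }\rho(A)\le200\kappa.\tag{7}$$
Together with (4), this gives, for a small agent $j$,
$$(\rho-V_j)(I)\le2\tau\qquad\text{for every arc $I$ with }\rho(I)\le t_j.\tag{8}$$
Subdividing as before,
$$t_j(\rho-V_j)(A)\le2\tau\,(\rho(A)+t_j)\qquad\text{for every arc }A.\tag{9}$$

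**Step 3: target lengths.** Let $Z=C\setminus Y_1$ and $z=\rho(Z)\ge1-18\kappa$. For $j\in P$, let $\eta_j=1-V_j(Z)/z$. Then
$$z\eta_j=(\rho-V_j)(Z)=(V_j-\rho)(Y_1).$$
Thus $-\frac12\le\eta_j\le1$. Applying (9) to the arcs $Y_1$ and $Z$ gives
$$-O(\kappa\tau)\le t_j\eta_j\le O(\tau).\tag{10}$$
Set
$$B=20\tau,\quad M=30\tau,\quad\varepsilon=4\kappa M,\quad\Lambda=200\kappa,\quad s_j=(t_j-\varepsilon)(1+\eta_j).$$
Since $\varepsilon\le120\delta^2\tau/k\le t_j/2$, we have $t_j/4\le s_j\le2t_j$. Moreover,
$$s_j\ge t_j+t_j\eta_j-2\varepsilon\ge t_j-O(\kappa\tau),\tag{11}$$
and $s_jV_j(Z)/z=(t_j-\varepsilon)(1-\eta_j^2)\le t_j-\varepsilon$.

**Step 4: a window.** Glue the ends of $Z$ to form a pie. By the sliding fact, this pie has an arc $J$ with $\rho(J)=\Lambda$ and
$$\sum_{j\in P}\big(t_j-s_jV_j(J)/\Lambda\big)\ge|P|\,\varepsilon\ge kM.$$
Let $Q\subseteq P$ consist of the agents whose term is nonnegative. The sum over $Q$ is still at least $kM$. For $j\in Q$ we have $V_j(J)\le\Lambda t_j/s_j$, so by (11),
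$$t_j(V_j-\rho)(J)\le\Lambda\,\frac{t_j}{s_j}\,(t_j-s_j)\le O(\kappa\tau).$$
Let $A\subseteq J$ be a union of at most three arcs of $C$. Then $J\setminus A$ is a union of at most five arcs of $C$, each of $\rho$-measure at most $\Lambda$. By (9), every $j\in Q$ satisfies
$$t_j(V_j-\rho)(A)=t_j(V_j-\rho)(J)+t_j(\rho-V_j)(J\setminus A)\le O(\kappa\tau).\tag{12}$$

Now glue the ends of $J$ to form a pie, and use $\rho$ as length on it. This pie has at most two seams, one from each gluing. Each of its arcs therefore consists of at most three arcs of $C$. The conditions of Lemma 2 hold:

1. We have $ks_j+B\le4\kappa+160\kappa\le\Lambda$.
2. By (11), $s_j-B\ge t_j-21\tau$. If $t_j\le21\tau$, there is nothing to prove. Otherwise an arc of length at least $s_j-B$ contains an arc of length exactly $t_j-21\tau$. Applying (8) to its at most three parts shows that it costs at least $t_j-27\tau\ge t_j-M$.
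3. This holds by the choice of $J$ and $Q$.

Let $G$ and $Y_2$ be the set and the arc given by Lemma 2. Let $b_j=t_j$ for $j\in G$, and $b_j=0$ otherwise.

**Step 5: outcome (b) is impossible.** Suppose that (b) holds. By (11),
$$\rho(Y_2)\ge|b|+20\tau-O(\delta^2\tau)\ge|b|+18\tau.$$
Cut $Y_2$ at the seams into at most three arcs of $C$. If an agent's piece is cut, split her charge so that each part of the charge covers the corresponding cost. In each of these arcs, only the first and last agents can be less than fully charged. This gives at most three chains, whose charge vectors add up to $b$.

One of these chains, $(Y',b')$, has $\rho(Y')-|b'|\ge6\tau$. Rearranging (1), and then using (7) and (12),
$$
\begin{aligned}
S(Y',b')&=(1-|b'|)\big(\rho(Y')-|b'|\big)-(\rho-\lambda)(Y')-\sum_jb'_j(V_j-\rho)(Y')\\
&\ge3\tau-O(\delta^2\tau)>\tau.
\end{aligned}
$$
This contradicts the definition of $\tau$.

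**Step 6: the first chain pays for the second.** Thus (a) holds, and $|G|=k$. Let
$$Y=Y_1\cup Y_2,\qquad w=1-|a|-|b|,\qquad D=\sum_{j\in G}t_j\eta_j.$$
Since $\sum_j(t_j-a_j)(V_j-\rho)=0$, the definition of the surplus gives
$$S(Y,a+b)=w\big(\rho(Y)-|a|-|b|\big)-\sum_{j\in G}t_j(V_j-\rho)(Y).$$
By (6), $\rho(Y_1)-|a|\ge\tau/2$. By (a) and (11), $\rho(Y_2)-|b|\ge D-2k\varepsilon$. In the last sum, $Y_1$ contributes exactly $zD$, and $Y_2$ contributes at most $O(\delta^2\tau)$ by (12). Also $k\varepsilon=O(\delta^2\tau)$. Hence
$$S(Y,a+b)\ge w\tau/2+(w-z)D-O(\delta^2\tau).$$
Here $w\ge1/2$ and $|w-z|=O(\kappa)$, while $|D|=O(k\tau)$ by (10). So $S(Y,a+b)\ge\tau/4-O(\delta^2\tau)\ge0$, and the aim is reached.

**Step 7: counting.** In every case, the allocated part is a union of at most four arcs, the total charge is at most $4\kappa<1$, and at least $k$ agents are fully charged. Complete the allocation by Lemma 1. This leaves an instance with at most $n-k$ agents. The excess is at most $e(n-k)$ plus:

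- $4$ for junctions, since the remainder consists of at most five intervals;
- $3$ for pieces cut by the two seams and by the ends of $C$;
- $2$ for the agents of the first chain who were not fully charged. ∎

*Proof of Theorem 2.* The bound $n-1$ is (3). For $n\ge\delta^{-2}$ we have $k\ge\delta\sqrt n/2$, so $\sqrt n-\sqrt{n-k}\ge\delta/4$. After at most $4\sqrt n/\delta$ applications of Lemma 3, fewer than $\delta^{-2}$ agents remain. By (3),
$$e(n)\le36\sqrt n/\delta+\delta^{-2}\le c\sqrt n$$
for an absolute constant $c$. ∎

The number of cuts beyond $n-1$ can also be bounded by the number of different opinions.

**Theorem 3.** *If the agents have only $d$ distinct normalized cost measures, then $n-1+\min\{d-1,\ c\sqrt d\}$ cuts suffice.*

*Proof.* Merge agents with the same measure, adding up their obligations, and apply Theorem 2 to the $d$ merged agents. A group of $m$ identical agents then divides its piece in proportion to their obligations with at most $m-1$ further cuts. These add up to at most $n-d$. ∎

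Theorems 1 and 2 leave a gap in the second-order term. I have found no instance that needs more than $n+1$ cuts, which suggests the following.

**Conjecture.** *There is an absolute constant $c'$ such that every chore has a $t$-proportional allocation among $n$ agents with at most $n+c'$ cuts.*

The first undecided case is $n=4$, where the worst-case number of cuts is either $5$ or $6$.
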